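# Structure-based Categorisation Is Undecidable for Bayesian Networks with Tied Tables and an Unspecified Number of Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many parameters of a Bayesian network, the graph alone determines whether raising the parameter raises or lowers a given output probability. Knowing that certain probability tables are equal, or *tied*, settles the direction for further parameters. We show that this improvement can never be made complete. If the number of values of some unobserved variables is left unspecified, it is undecidable whether graph and ties force an output to be increasing in a given untied parameter, even for polytrees with at most two parents per variable. With at most one parent per variable the question is decidable. For polytrees with only binary variables and at most three parents per variable, it is complete for the universal theory of the reals.

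## 1 Introduction

A *Bayesian network* has a qualitative part, an acyclic directed graph, and a quantitative part, a conditional probability table for each variable. The entries of these tables, the parameters, are usually known less reliably than the graph. Conclusions that hold for all parameter values are therefore of particular interest.

Bolt and Renooij [4] studied one such conclusion: the direction in which an output probability moves when a parameter is raised. This direction can be used to simplify inference in credal networks [2] and to tune several parameters at once [3]. Using only the graph and the query, they assign each parameter to one of four categories: increasing ('+'), decreasing ('−'), unused ('∗') and undetermined ('?'). They close by proposing to study the additional information needed to resolve the parameters in category '?'.

A natural candidate is the knowledge that certain variables have the same table. Such ties arise whenever a model is assembled from repeated components [9], and, like the graph, they are known before any probability is assessed. Ties do move parameters from '?' to '+', as we illustrate in Section 3. One may therefore hope for an extended criterion that recognises all such parameters. Like the criterion in [4], it should not refer to the numbers of values of variables outside the query.

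In this paper we prove that no such criterion exists: the problem is undecidable, already for polytrees with at most two parents per variable. It becomes decidable if variables have at most one parent, or if all numbers of values are specified. Even for binary polytrees with at most three parents per variable, however, it is complete for the universal theory of the reals. The parameter under study is never itself tied, so its sensitivity function has the same simple form as in [4].

Earlier hardness results, for parameter tuning [10] and for monotonicity in parametric Markov chains [17], concern decidable problems whose input may prescribe numerical probabilities. In the undecidable inequalities between homomorphism counts or densities [1,6,7], the input prescribes sums and coefficients. Our input contains neither. The main step of the paper shows that ties and a query suffice to express an arbitrary polynomial inequality, although every table in the network remains free.

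## 2 Preliminaries

### 2.1 Tied Structures and Notation

A *tied structure* consists of:

- an acyclic directed graph, with an ordering of the parents of each variable;
- for each variable, either an explicit finite set of values or the label *open*;
- a partition of the variables into *groups*. Variables in one group have the same value set or label, and so do their corresponding parents.

A *quantification* chooses an integer $q\ge1$, gives every open variable the values $1,\dots,q$, and chooses one table per group. It is *positive* if all table entries are positive. A common $q$ is no restriction, since values of probability zero can be added. A table is *shared* if its group contains more than one variable.

Binary variables take the values $0$ and $1$. A *polytree* is a directed graph whose underlying undirected graph has no cycles. A query $\Pr(\mathbf h|\mathbf e)$ assigns values to disjoint sets $\mathbf H$ and $\mathbf E$ of variables that are not open. The remaining variables form the set $\mathbf R$.

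### 2.2 The Category of a Parameter

Let $x=\Pr(v|\pi)$ be a parameter of a binary variable that is alone in its group and has no open parents. Its complement co-varies as $1-x$. Let $N_i$ and $D_i$ be the values of $\Pr(\mathbf{he})$ and $\Pr(\mathbf e)$ at $x=i$. The sensitivity function [5] then is

$$\Pr(\mathbf h|\mathbf e)(x)=\frac{xN_1+(1-x)N_0}{xD_1+(1-x)D_0},$$

and its derivative has the sign of

$$\Gamma=N_1D_0-N_0D_1 .$$

We say that $x$ *is '+'* if $\Gamma\ge0$ for every quantification, and that it *is '?'* if $\Gamma$ takes both signs. For fixed $q$, $\Gamma$ is a polynomial in the table entries. To establish '+', it therefore suffices to consider positive quantifications.

The *categorisation problem* is to decide, given a tied structure, a query and such a parameter $x$, whether $x$ is '+'. For fixed $q$ this can be decided by Tarski's procedure [18].

### 2.3 Two Problems about Polynomials

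The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to the truth of a universal sentence over the reals. It contains coNP. We use two published results.

**(F1)** For a suitable fixed bound on the degree, it is $\forall\mathbb R$-complete to decide whether an integer polynomial, given as a list of monomials, is non-negative on $[0,1]^n$ ([13, Theorem 7]; see also [16]).

**(F2)** For every recursively enumerable set there is a computable map $a\mapsto Q_a\in\mathbb Z[y_1,\dots,y_9]$ such that $a$ is in the set if and only if $Q_a$ has a zero in positive integers. This is Matiyasevich's nine unknowns theorem; see [8].

## 3 Categorisation of Parameters in a Tied Structure

Let $x=\Pr(U=1)$ for a binary root $U\in\mathbf R$. In [4] this parameter is placed in category '?'. Without ties that is unavoidable: exchanging the two values of $U$ in the tables of its children turns $\Gamma$ into $-\Gamma$.

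Ties break this symmetry. Consider a binary chain $U\to Y'\to Y$ in which $Y'$ and $Y$ share a table $c$. Let $c_j$ be the probability of the value $1$ given parent value $j$, and put $\alpha_u=\Pr(Y=1|U=u)$. Then $\alpha_u=c_0+(c_1-c_0)c_u$, so

$$\alpha_1-\alpha_0=(c_1-c_0)^2\ge0. \tag{1}$$

For the query $\Pr(Y=1)$, the parameter $x$ is thus '+'.

Table 1 summarises how hard it is to recognise such parameters. All lower bounds hold for the prior of a binary root in $\mathbf R$, and follow from the construction in Section 4.

Table 1: Complexity of the categorisation problem.

| Graph | No open variables | Open variables allowed |
|---|---|---|
| at most one parent | in $\forall\mathbb R$ (Prop. 4) | decidable (Prop. 8) |
| polytree, at most two parents | $\forall\mathbb R$-complete, already with at most three values (Prop. 4) | undecidable (Prop. 7) |
| polytree, at most three parents | $\forall\mathbb R$-complete, already with binary variables (Prop. 4) | undecidable (Prop. 7) |

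## 4 Categorisation as a Polynomial Inequality

We first evaluate a polynomial on the assumption that one particular table is a logical gate. A tied structure cannot prescribe this. We then add branches that push the sensitivity function upwards whenever the assumption fails, by more than the failure can push it downwards.

### 4.1 Sources, Gates and Formulas

A *source* is a polytree-shaped tied structure with evidence on some of its variables and one designated unobserved binary leaf, its *output*. Under a positive quantification, its *bias* is the probability that the output is $1$ given the evidence. We fix sources with biases $\mathbf b=(b_1,\dots,b_n)$, which may share tables with each other. A *copy* of a source consists of new variables with the same arcs, groups and evidence.

We use three further kinds of binary variable.

- A *constant* $0$ or $1$ is a root with a table of its own, observed to have that value.
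- A *coin* is an unobserved root. All coins share one table, which gives probability $\gamma$ to the value $1$. We put $\kappa=\gamma(1-\gamma)\le\frac14$.
- A *gate* has three binary parents. All gates share one table $g$. For parent values $r=(s,a_1,a_0)$, the *ideal value* of the gate is $a_s$.

Let $\varepsilon_r$ be the probability that a gate with parent values $r$ does not take its ideal value, and let $\varepsilon=\max_r\varepsilon_r$. We call $g$ *ideal* if $\varepsilon=0$.

Constants, coins and copies of sources are *formulas*. If $F,F_1,F_0$ are formulas, then so is $[F:F_1,F_0]$, whose output is a new gate with the outputs of $F,F_1,F_0$ as its parents. Every occurrence of a subformula is a fresh copy, so a formula is a polytree.

Given the evidence in a formula, its constants, coins and source outputs are independent, and their distribution does not depend on $g$. The *value* of a formula is the probability that its output is $1$, given its evidence, when $g$ is ideal. If $F,F_1,F_0$ have values $f,f_1,f_0$, then $[F:F_1,F_0]$ has value $ff_1+(1-f)f_0$.

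The next proposition states that formulas evaluate any polynomial up to a factor $\kappa^J$. The unknown $\gamma$ is handled by von Neumann's symmetry trick [12]. Here and in Proposition 3, time is measured in the size of the sources, the degree of $p$, and the length of $p$ as a list of monomials with binary coefficients.

**Proposition 1** *Given $p\in\mathbb Z[y_1,\dots,y_n]$, one can construct in polynomial time formulas $F^+$, $F^-$ and an integer $J$ such that, under every positive quantification of sources and coins, their values satisfy*

$$f^+\le\tfrac12,\qquad f^-\le\tfrac12,\qquad f^+-f^-=\kappa^J p(\mathbf b).$$

**Proof** The formula $[F:F',0]$ has value $ff'$, so we can form products. With each $C$ denoting a fresh coin, the formula

$$F\oplus F'=\big[\,C:[C:0,F],\,[C:F',0]\,\big]$$

has value $\kappa(f+f')$.

Write $p$ as a sum of terms $\pm2^j m$, where $m$ is a monomial and $0\le j\le\ell$. The product of $j$ copies of $1\oplus1$, of $\ell-j$ copies of $1\oplus0$, and of the sources occurring in $m$ has value $\kappa^\ell2^jm(\mathbf b)$.

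Pad the lists of positive and of negative terms with constants $0$ to the least common length $2^d$ with $d\ge1$. Combine each list by a complete binary tree of $\oplus$ operations. The two resulting values are at most $(2\kappa)^d\le\frac12$, and their difference is $\kappa^{\ell+d}p(\mathbf b)$. $\square$

### 4.2 Comparisons and Tests

We attach two kinds of device to a binary variable $Y$. All probabilities in this subsection are conditional on the evidence in the constants and sources.

A *comparison* is the gate $O=[Y:F^-,F^+]$ together with its formulas. Let $L$ be its total number of gates, and let

$$m_y=\Pr(O=0\,|\,Y=y).$$

For ideal $g$ these probabilities are $m_1^*=1-f^-$ and $m_0^*=1-f^+$. Hence

$$m_0^*\ge\tfrac12,\qquad m_1^*\ge\tfrac12,\qquad m_1^*-m_0^*=\kappa^Jp(\mathbf b). \tag{2}$$

For each of the eight rows $r=(s,a_1,a_0)$ of $g$ we define a *test* gate $T_r$ with a *target* value. Its parents are the constants listed in $r$, except in the position of $a_s$:

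- if $a_s=0$, that parent is $Y$, and the target is $1$;
- if $a_s=1$, that parent is a new gate $[Y:0,1]$, and the target is $0$.

Let $t_{r,y}$ be the probability that $T_r$ takes its target value given $Y=y$. For ideal $g$ we have $t_{r,1}=1$ and $t_{r,0}=0$.

The next proposition bounds the damage that a faulty table $g$ does to a comparison, and shows that the tests notice the fault.

**Proposition 2** *For every table $g$ we have $|m_y-m_y^*|\le L\varepsilon$ for $y=0,1$, and $\sum_r t_{r,0}\ge\varepsilon$.*

**Proof** The probability that some gate of the comparison deviates from its ideal value is at most $L\varepsilon$. If none does, $O$ is the same function of $Y$, the constants, the coins and the source outputs as under the ideal table. This gives the first claim.

If $r$ has $a_s=0$, then $t_{r,0}=\varepsilon_r$. Now let $r$ have $a_s=1$, and let $r'$ be obtained from $r$ by changing $a_s$ to $0$. Given $Y=0$, the gate $[Y:0,1]$ takes the value $0$ with probability $\eta=\varepsilon_{(0,0,1)}$. Therefore

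$$t_{r,0}+t_{r',0}=(1-\eta)\varepsilon_r+\eta(1-\varepsilon_{r'})+\varepsilon_{r'}\ \ge\ (1-\eta)\varepsilon_r+\eta\ \ge\ \varepsilon_r .$$

So the sum over all tests is at least $\varepsilon_r$ for every $r$. $\square$

### 4.3 The Network and Its Query

The network has a binary root $U\in\mathbf R$ with a table of its own, and $x=\Pr(U=1)$. Put $M=8L$. We attach $8M+1$ disjoint branches to $U$. Each starts with a chain $U\to Y'\to Y$, and the variables $Y'$ and $Y$ of all branches share the table $c$ from Section 3.

- In the single *main branch*, $Y$ carries a comparison. The assignment $O=0$ is included in $\mathbf h$.
- For each row $r$ there are $M$ *guard branches*, in which $Y$ carries a comparison and the test $T_r$. Here $O=0$ and the target value of $T_r$ are included in $\mathbf e$, while $Y=1$ is included in $\mathbf h$.

The evidence in all constants and sources is included in $\mathbf e$ as well. The graph is a polytree.

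Factors that penalise unintended interpretations are also used in work on database query containment [11]. Our guards have to compensate for arbitrarily small deviations of $g$, and have to vanish exactly when $g$ is ideal. The following proposition shows that they do.

**Proposition 3** *Given sources and $p\in\mathbb Z[y_1,\dots,y_n]$, one can construct in polynomial time an instance of the categorisation problem on a polytree with the following properties.*

1. *If $p(\mathbf b)\ge0$ for every positive quantification of the sources, then $x$ is '+'. Otherwise $x$ is '?'.*
2. *The variables outside the copies of the sources are binary and have at most three parents. Alternatively, they can be given at most three values and at most two parents. In either case they use at most four shared tables.*

**Proof** We take the network described above. Its branches are independent given $U$. Whenever $\Pr(\mathbf e|U=u)>0$, we therefore have $\Pr(\mathbf h|U=u,\mathbf e)=\Phi(\alpha_u)$, where

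$$\Phi(\alpha)=m(\alpha)\prod_r\left(\frac{\alpha\, m_1t_{r,1}}{\alpha\, m_1t_{r,1}+(1-\alpha)\,m_0t_{r,0}}\right)^{M},\qquad m(\alpha)=\alpha m_1+(1-\alpha)m_0 .$$

The factor $m(\alpha)$ comes from the main branch. Each fraction is the posterior probability of $Y=1$ in a guard branch. It follows that

$$\Gamma=\Pr(\mathbf e|U=1)\,\Pr(\mathbf e|U=0)\,\big(\Phi(\alpha_1)-\Phi(\alpha_0)\big). \tag{3}$$

First suppose that $p(\mathbf b)\ge0$ always holds, and consider any positive quantification of the network. For $0<\alpha<1$,

$$\frac{\Phi'(\alpha)}{\Phi(\alpha)}=\frac{m_1-m_0}{m(\alpha)}+M\sum_r\frac{m_0\,t_{r,0}}{\alpha\big(\alpha m_1t_{r,1}+(1-\alpha)m_0t_{r,0}\big)} .$$

Every denominator in the sum is at most $m(\alpha)$. Proposition 2 thus gives

$$\frac{\Phi'(\alpha)}{\Phi(\alpha)}\ \ge\ \frac{m_1-m_0+Mm_0\,\varepsilon}{m(\alpha)} . \tag{4}$$

If $\varepsilon\ge1/M$, the numerator in (4) is at least $m_1\ge0$. If $\varepsilon<1/M$, then $L\varepsilon<\frac18$. By (2) and Proposition 2, we then have $m_0\ge\frac14$ and $m_1-m_0\ge-2L\varepsilon$. The numerator is then at least $-2L\varepsilon+8L\cdot\frac14\cdot\varepsilon=0$.

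So $\Phi$ is non-decreasing. By (1) and (3) we find $\Gamma\ge0$, and $x$ is '+'.

Now suppose that $p(\mathbf b)<0$ for some positive quantification of the sources. Give the coins and constants uniform priors, and let $c_1=\frac34$ and $c_0=\frac14$. Then $\alpha_1=\frac58$ and $\alpha_0=\frac38$. For ideal $g$, both probabilities $\Pr(\mathbf e|U=u)$ are positive, since $m_1^*\ge\frac12$ and $t_{r,1}=1$. All fractions in $\Phi$ equal $1$, and hence

$$\Phi(\alpha_1)-\Phi(\alpha_0)=\tfrac14\,\kappa^Jp(\mathbf b)<0 .$$

If instead all entries of $g$ equal $\frac12$, then $\Phi(\alpha)=\frac12\alpha^{8M}$ and $\Gamma>0$. So $x$ is '?'.

The shared tables outside the sources are $c$, $g$ and the table of the coins. For the alternative in item 2, replace each gate with parents $(S,A_1,A_0)$ by a ternary variable $I$ with parents $(S,A_1)$, followed by a binary variable with parents $(I,A_0)$. Use one shared table for each of these two roles. Summing out $I$ gives a table $g$ common to all gates, so the first part of the proof applies unchanged.

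The two tables $g$ used in the second part are still attained. For the uniform table this is clear. For the ideal table, let $I=A_1$ if $S=1$ and $I=2$ otherwise, and let the output be $I$ if $I\ne2$ and $A_0$ otherwise. $\square$

The proposition carries over to parameters of evidence variables, which are categorised in [4] with the help of d-separation. Give $U$ an observed binary child $V$ with a table of its own. For the parameter $\Pr(v|U=1)$, the quantity $\Gamma$ is replaced by $x(1-x)\Pr(v|U=0)\,\Gamma$. This parameter therefore has the same category as $x$, and the lower bounds below hold for it too.

## 5 Complexity of the Categorisation

### 5.1 Polytrees without Open Variables

For a quantified polytree, the direction of a sensitivity function is easy to compute. Deciding whether that direction is the same for all quantifications that respect the ties is much harder.

**Proposition 4** *For polytrees without open variables and with at most three parents per variable, the categorisation problem is $\forall\mathbb R$-complete. It remains so if all variables are binary, and also if all variables have at most three values and at most two parents.*

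**Proof** Variable elimination on such a polytree gives an arithmetic circuit of polynomial size for $\Gamma$. With one real variable for each table entry and each node of the circuit, the statement that $\Gamma\ge0$ for all quantifications becomes a universal sentence of polynomial length.

For hardness, take $n$ sources, each a single binary root with a different table. Their biases range over $(0,1)^n$. By Proposition 3 and continuity, $x$ is '+' if and only if $p\ge0$ on $[0,1]^n$. The claim follows from (F1). $\square$

### 5.2 Polytrees with Open Variables

With open variables, a polynomial in the biases can force a number to be close to an integer. We follow the usual route from this observation to Diophantine equations, as in Richardson [14] and Hatami and Norine [6]. The patterns used in [6] contain cycles, so we give a direct argument for polytrees.

We use four tables:

- the prior $\mu$ of an open root;
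- the probability $\xi(z)$ that a binary child of one open root is $1$;
- the probability $\omega(z,z')$ that a binary child of two open roots is $1$;
- the probability $\delta$ that a binary root is $1$.

Let $Z,Z',Z''$ be independent with distribution $\mu$. Put $d^+(z)=\mathbb E\,\omega(z,Z')$, $d^-(z)=\mathbb E\,\omega(Z',z)$ and $u=\xi(Z')-\xi(Z)$, and define

$$w=\mathbb E\,\omega(Z,Z'),\qquad A=\mathbb E\big[(d^+(Z)-d^-(Z))^2\big],\qquad B=\mathbb E\big[\omega(Z,Z')\,(u-\delta)^2(u+1)^2\big].$$

After expansion, $w$, $A$ and $B$ are integer polynomials in $\delta$ and in the expectations of

$$\omega(Z,Z')\,\xi(Z)^a\,\xi(Z')^b,\quad \omega(Z,Z')\,\omega(Z,Z''),\quad \omega(Z,Z')\,\omega(Z'',Z),\quad \omega(Z',Z)\,\omega(Z'',Z).$$

Each of these expectations is the probability that all leaves of a polytree equal $1$. This polytree has two or three open roots, and one binary leaf per factor. By the chain rule the probability is a product of biases: the $j$-th source is the same polytree, with the first $j-1$ leaves observed as $1$ and the $j$-th leaf as output. The number $\delta$ is itself a bias. Hence, under positive quantifications, $w$, $A$, $B$ and $\delta$ are fixed integer polynomials in the biases of sources with at most two parents per variable.

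Think of $\omega$ as describing a flow between values. If $A=0$, the flow is conserved. If $B=0$, every step of the flow either raises $\xi$ by $\delta$ or resets it from $1$ to $0$. A non-zero flow with both properties exists only if $1/\delta$ is an integer. The next proposition is a quantitative form of this observation.

**Proposition 5** *Consider any quantification with $\delta>0$, and let $n$ be an integer nearest to $1/\delta$. Then*

$$w^2\delta^4\,(1/\delta-n)^2\le26\,(A+B).$$

**Proof** Let $\rho=\operatorname{dist}(1,\delta\mathbb Z)=\delta\,|1/\delta-n|\le\frac12$. For real $t$, define

$$\varphi(t)=\operatorname{dist}(t,\delta\mathbb Z)-\rho t/2 .$$

This function has Lipschitz constant at most $\frac54$, and $|\varphi|\le\frac12$ on $[0,1]$. Moreover,

$$\varphi(t)-\varphi(t+\delta)=\rho\delta/2,\qquad \varphi(1)-\varphi(0)=\rho/2\ge\rho\delta/2 .$$

Let $t,t'\in[0,1]$ and $u=t'-t$. Comparing the pair $(t,t')$ with $(t,t+\delta)$ and with $(1,0)$ gives

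$$\varphi(t)-\varphi(t')\ \ge\ \rho\delta/2-\tfrac54\min\{|u-\delta|,\,|u+1|\}.$$

The numbers $u-\delta$ and $u+1$ differ by more than $1$, so one of them has absolute value at least $\frac12$. The minimum is therefore at most $2\,|(u-\delta)(u+1)|$.

Now put $t=\xi(Z)$ and $t'=\xi(Z')$, multiply by $\omega(Z,Z')$ and take expectations. This yields

$$\mathbb E\big[\varphi(\xi(Z))\,(d^+(Z)-d^-(Z))\big]\ \ge\ \frac{w\rho\delta}{2}-\frac52\,\mathbb E\big[\omega(Z,Z')\,|(u-\delta)(u+1)|\big].$$

By the Cauchy–Schwarz inequality, the left-hand side is at most $\frac12\sqrt A$, and the last expectation is at most $\sqrt{wB}\le\sqrt B$. Hence

$$w\rho\delta\le\sqrt A+5\sqrt B\le\sqrt{26(A+B)}.$$

Squaring gives the claim. $\square$

Let $Q\in\mathbb Z[y_1,\dots,y_k]$ have degree at most $d$, where $d\ge1$. Let $K$ be $d\,2^d$ times the sum of the absolute values of its coefficients. We take one prior $\mu$ and, for each $i=1,\dots,k$, separate tables $\xi_i,\omega_i,\delta_i$, with associated quantities $w_i,A_i,B_i$. With $\Omega=\prod_iw_i$ and $\Delta=\prod_i\delta_i$, define

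$$P=\Omega^2\Delta^{2d+4}\Big(2\,Q(1/\delta_1,\dots,1/\delta_k)^2-1\Big)+52K^2\sum_{i=1}^k(A_i+B_i). \tag{5}$$

The power of $\Delta$ clears all denominators. So $P$ is a polynomial in the table entries. Under positive quantifications it equals $p(\mathbf b)$, for sources and an integer polynomial $p$ that can be computed from $Q$.

**Proposition 6** *We have $P\ge0$ for every positive quantification if and only if $Q$ has no zero in positive integers.*

**Proof** Suppose that $Q$ has no such zero, and consider a positive quantification. Put $y_i=1/\delta_i$, and let $n_i$ be an integer nearest to $y_i$. Both numbers lie in $[1,2/\Delta]$, so the mean value theorem gives

$$|Q(\mathbf y)-Q(\mathbf n)|\le K\Delta^{-d}\max_i|y_i-n_i| .$$

Since $Q(\mathbf n)$ is a non-zero integer,

$$1\le2\,Q(\mathbf y)^2+2K^2\Delta^{-2d}\max_i(y_i-n_i)^2 .$$

We multiply by $\Omega^2\Delta^{2d+4}$, and use $\Omega\le w_i$, $\Delta\le\delta_i$ and Proposition 5:

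$$\Omega^2\Delta^{2d+4}\big(1-2Q(\mathbf y)^2\big)\ \le\ 2K^2\max_i\,w_i^2\delta_i^4(y_i-n_i)^2\ \le\ 52K^2\sum_i(A_i+B_i).$$

Thus $P\ge0$.

Conversely, let $Q(n_1,\dots,n_k)=0$ for positive integers $n_i$. Identify the values of the open variables with the tuples $z\in\prod_i\{0,\dots,n_i\}$, and let $\mu$ be uniform. Put $\delta_i=1/n_i$ and $\xi_i(z)=z_i/n_i$. Put $\omega_i(z,z')=1$ if $z_i'\equiv z_i+1\pmod{n_i+1}$, and $\omega_i(z,z')=0$ otherwise.

Then $d_i^+=d_i^-=w_i=1/(n_i+1)$, so $A_i=0$. Whenever $\omega_i(z,z')=1$, the difference $\xi_i(z')-\xi_i(z)$ is $\delta_i$ or $-1$, so $B_i=0$. Hence $P=-\Omega^2\Delta^{2d+4}<0$. By continuity, $P<0$ for nearby positive quantifications too. $\square$

Combining this proposition with Section 4 gives our main result.

**Proposition 7** *With open variables allowed, the categorisation problem is undecidable. More precisely, it is complete for the co-recursively enumerable sets. This holds even under all of the following restrictions:*

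- *the graph is a polytree with at most two parents per variable;*
- *all open variables are roots, and all other variables have at most three values;*
- *at most $32$ tables are shared;*
- *$x$ is the prior of a binary root in $\mathbf R$, and is promised to be either '+' or '?'.*

**Proof** The instances in which $x$ is not '+' can be enumerated by applying Tarski's procedure for $q=1,2,\dots$.

For hardness, take $Q$ with $k=9$ as in (F2). Apply the two-parent version of Proposition 3 to the sources and the polynomial $p$ obtained from (5). By Proposition 6, $x$ is '+' if $Q$ has no zero in positive integers, and $x$ is '?' otherwise. The sources use $1+3\cdot9=28$ tables, and Proposition 3 adds four shared tables. $\square$

Two consequences follow for this class of instances. First, every sound system of rules with mechanically checkable derivations misses some parameter that is '+'. Otherwise the '+' instances and their complement would both be enumerable, and the problem would be decidable.

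Second, no computable number of values suffices for verification. For every computable function $f$ there is an instance, of some size $n$, whose sensitivity function is non-decreasing for all quantifications with $q\le f(n)$, but strictly decreasing for some quantification with a larger $q$. Otherwise Tarski's procedure would decide the problem.

### 5.3 Structures with at Most One Parent per Variable

The bound of two parents in Proposition 7 cannot be lowered. With one parent, a computable number of values does suffice. The proof uses Carathéodory's theorem, a standard tool for bounding the number of values of hidden variables [15]. We apply it row by row, so that the ties are preserved.

**Proposition 8** *Consider an instance with $n$ variables, each with at most one parent, in which the specified value sets have size at most $C$. If $\Gamma<0$ for some quantification, then $\Gamma<0$ for a quantification with $q\le nC(4n+1)^n$. The categorisation problem is therefore decidable for such instances.*

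**Proof** Fix a quantification with $\Gamma<0$. Each of $N_0,N_1,D_0,D_1$ is the probability of an assignment, with $x$ set to $0$ or $1$. Number these four cases by $j$. For a variable $W$, let $\lambda^j_W(z)=0$ if $W=z$ is incompatible with the assignment of case $j$, and otherwise let

$$\lambda^j_W(z)=\prod_{W'\text{ child of }W}\ \sum_{z'}\theta_{W'}(z'|z)\,\lambda^j_{W'}(z'), \tag{6}$$

where $\theta_{W'}$ is the table of $W'$ in that case. The probability in case $j$ is the product of $\sum_z\theta_W(z)\lambda^j_W(z)$ over all roots $W$.

For $z\in\{1,\dots,q\}$, let $\Lambda(z)$ be the vector of all numbers $\lambda^j_W(z)$ with $W$ open. It has at most $4n$ coordinates. Let $\nu$ be a row of the table of a group of open variables. By Carathéodory's theorem, $\nu$ can be replaced by a distribution with at most $4n+1$ non-zero entries without changing $\sum_z\nu(z)\Lambda(z)$.

We make this replacement once for each such row, which preserves the ties. By induction from the leaves in (6), all $\lambda^j_W$ are unchanged. So are the four probabilities, and hence so is $\Gamma$.

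Now set $x=\frac12$. By induction from the roots, a variable at depth $i\le n-1$ takes at most $C(4n+1)^{i+1}$ values with positive probability. Together, the open variables thus take at most $nC(4n+1)^n$ values with positive probability. Delete all their other values.

If a remaining row gives positive probability to a deleted value, then for every variable in its group that row is conditioned on a parent value of probability zero. This remains true at $x=0$ and $x=1$. Such a row can therefore be replaced arbitrarily without changing $\Gamma$.

Decidability follows by applying Tarski's procedure to the finitely many remaining values of $q$. $\square$

## 6 Discussion

We studied how far the categorisation of Bolt and Renooij can be improved by adding one kind of non-numerical information, the equality of tables. This information resolves some parameters of category '?'. It also allows the category of a single untied parameter to express an arbitrary polynomial inequality. With unspecified numbers of values, complete categorisation is consequently possible for graphs with at most one parent per variable, and impossible already for polytrees with at most two. With specified numbers of values it is always decidable, but a polynomial-time criterion for binary polytrees with at most three parents per variable would imply $\mathrm P=\forall\mathbb R$, and hence $\mathrm P=\mathrm{NP}$.

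Sound but incomplete rules, such as the one given by Equation (1), remain available for parameter tuning and for pre-processing credal networks. Our construction uses many hypothesis variables and a freely chosen pattern of ties. We leave open whether the lower bounds persist for a single hypothesis variable, or for the regular ties between the time slices of a dynamic network. The exact complexity for graphs with at most one parent per variable is open as well.
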